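# The Cost of Announcing Demands in Cache-aided General Linear Function Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cache-aided general linear function retrieval, introduced by Wan, Sun, Ji, Tuninetti and Caire, each of $K$ users caches $M$ symbols and then requests $L$ arbitrary linear combinations of a library of $F$ symbols. The model gives every user all the demand matrices for free, although together they are $KL$ times as long as the library. This paper asks how much the users must be told about each other's demands. We show that any scheme, linear or not and over any finite field, whose worst-case load $R$ is below the uncoded baseline $\min\{KL,F-M\}$ needs a control message of at least $(KL-R)(F-M-R)-KL-R$ symbols. Thus, when $L$ and $M$ are proportional to $F$, the baseline is asymptotically optimal if the control message has $o(F^2)$ symbols. For large libraries over sufficiently large fields, we give two achievability results. First, linear schemes attain the leading term of the bound under explicit conditions on the memory. These conditions cover every memory-load pair at which linear schemes can beat the baseline, outside a strip of width $2L/F+3/K$ in $M/F$. Second, whenever $M\ge L$, a nonlinear scheme comes within $1/\lfloor M/L\rfloor$ of the optimal normalized load, for every control length and every number of users.

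**Index Terms.** Coded caching; linear function retrieval; control overhead; converse bound

## I. Introduction

Caches filled during off-peak hours can reduce the traffic on a shared link at peak hours. Maddah-Ali and Niesen [2] showed that coding makes this reduction much larger. The server sends a sum of pieces wanted by different users, and each user removes the unwanted pieces with the help of its cache. To do so, a user must know which pieces are in the sum. When users request files, this information is a short list of indices. It is still negligible in scalar linear function retrieval [3], [4], where a demand has one coefficient per file.

Wan, Sun, Ji, Tuninetti and Caire [1] extended the problem to general linear functions. User $k$ requests $\mathbf D_k\mathbf w$, where $\mathbf w$ is the whole library and $\mathbf D_k$ is any $L\times F$ matrix. They gave a grouping scheme that improves on a baseline, which either unicasts the answers or sends everything that is not cached. Their model assumes that all demand matrices reach all users over a separate channel. As observed in [1, Remark 4], this costs little if the demands come from small known sets. For arbitrary demands, however, the separate channel carries $KLF$ symbols, while the load never exceeds $F$.

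This raises a question that does not arise for file retrieval: *how long must a message about the demands be in order to support a given load?* One might hope that a short hint suffices, since each user needs only to cancel the interference, and not to identify it.

We show that a short hint does not suffice. Write $L=\lambda F$, $M=\mu F$ and $R=\rho F$, let the control message have $\beta F^2$ symbols, and let $F\to\infty$. Our contributions are as follows.

- Every scheme satisfies $\beta\ge[K\lambda-\rho]^+[1-\mu-\rho]^+$. The two factors are the savings over the two baseline strategies. In particular, the baseline is optimal if users know only their own demands.
- Over large fields, the bound holds with equality at the corner points of the grouping scheme of [1]. It also holds with equality whenever $\mu$ exceeds, by at least $2\lambda+3/K$, a level that all linear schemes require.
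- Over large fields and for all $\mu\ge\lambda$, the bound gives the optimal load to within $1/\lfloor\mu/\lambda\rfloor$. It therefore gives the entire tradeoff for $\mu>0$ in the limit $K\to\infty$ with $K\lambda$ fixed.

Apart from [1], the closest work is that of Yao and Jafar [5] on linear computation broadcast. For sufficiently many users, generic caches and demands over large fields, and $\lambda+\mu\le1$, they found the optimal normalized load $\lambda/(\lambda+\mu)$. Their decoders depend on the coefficients of all users. Cai et al. [6] study cache-aided linear computation with a single receiver, where the present question does not occur. Karmoose et al. [7] limit the number of rows of an index coding matrix that a client learns, and Gligoroski et al. [8] shorten the headers of random linear network codes. We know of no earlier converse on the demand information needed in the setting of [1].

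### Paper Organization

Section II adds a control message to the model of [1]. Section III states and discusses the results. Section IV evaluates them numerically, and Section V concludes. The proofs of the theorems are in the Appendices.

### Notation Convention

Sets are calligraphic, and vectors and matrices are bold. We write $[n]=\{1,\dots,n\}$ and $[a]^+=\max\{a,0\}$. The matrix $[\mathbf A;\mathbf B]$ has $\mathbf A$ stacked on $\mathbf B$, and $\langle\mathbf A\rangle$ is the row space of $\mathbf A$. The submatrix with rows $\mathcal I$ and columns $\mathcal J$ is $\mathbf A(\mathcal I,\mathcal J)$, where a colon selects all indices. Information is measured in $q$-ary units.

## II. System Model

A server holds a library $\mathbf w\in\mathbb F_q^F$ and reaches $K\ge2$ users over an error-free shared link. A scheme has two phases.

- In the **placement phase**, user $k$ stores $Z_k=\phi_k(\mathbf w)\in\mathbb F_q^M$.
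- In the **delivery phase**, user $k$ chooses $\mathbf D_k\in\mathbb F_q^{L\times F}$, and the server learns $\mathbf D=[\mathbf D_1;\dots;\mathbf D_K]$. The server broadcasts a *control message* and a *data message*,
$$Q=\chi(\mathbf D)\in\mathbb F_q^{B},\qquad X=\psi(\mathbf D,\mathbf w)\in\mathbb F_q^{R}.$$

The maps $\phi_k,\chi,\psi$ are arbitrary. We call $R$ the load and $B$ the control length.

*Achievability:* For every $\mathbf D$ and $\mathbf w$, user $k$ must be able to compute $\mathbf D_k\mathbf w$ from $(\mathbf D_k,Z_k,Q,X)$.

*Optimal tradeoff for large libraries:* Fix $K$ and rational numbers $\lambda\in(0,1]$ and $\mu\in[0,1)$. A pair $(\rho,\beta)$ is achievable if there is a sequence of schemes with $F\to\infty$, $L=\lambda F$, $M=\mu F$ and
$$\limsup R/F\le\rho,\qquad \limsup B/F^2\le\beta .$$
As in [1], the field may be chosen freely, and it may grow with $F$. The achievable pairs form a closed set. Let $\rho^\star(\mu,\beta)$ be the least achievable $\rho$ for a given $\beta$. Let $\beta^\star(\mu,\rho)$ be the least achievable $\beta$ for a given $\rho$, or $\infty$ if there is none.

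**Remark 1 (Relationship to [1]).** The model of [1] is the case $Q=\mathbf D$, for which $\beta=K\lambda$. Its baseline has load
$$\rho_{\rm baseline}=\min\{K\lambda,\,1-\mu\}$$
and needs no control message. The case $B=0$ includes all schemes that describe the demands inside $X$, where the description counts toward the load. $\square$

**Remark 2 (The range of linear schemes).** Call a scheme *linear* if $Z_k=\mathbf P_k\mathbf w$ and $X=\mathbf G\mathbf w$ for matrices over $\mathbb F_q$, with $\mathbf G$ depending on $\mathbf D$. These are the schemes of the minrank formulation in [1, Remark 2]. The usual sphere-covering count limits them even when $Q=\mathbf D$.

Indeed, decoding requires $\langle\mathbf D_k\rangle\subseteq\langle[\mathbf G;\mathbf P_k]\rangle$. One $R$-dimensional row space therefore serves at most $q^{KL(R+M)}$ of the $q^{KLF}$ demands. There are at most $4q^{R(F-R)}$ such spaces, so $R(F-R)+2\ge KL(F-M-R)$. In the limit,
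$$\mu\ge\mu_{\rm lin}(\rho):=(1-\rho)\Big(1-\frac{\rho}{K\lambda}\Big). \tag{1}$$
$\square$

## III. Main Results

The converse is proved in Appendix A.

**Theorem 1.** *Over any finite field, every scheme with $R<\min\{KL,F-M\}$ satisfies*
$$B\ge (KL-R)(F-M-R)-KL-R. \tag{2}$$
*Consequently $\beta^\star(\mu,\rho)\ge[K\lambda-\rho]^+[1-\mu-\rho]^+$. Equivalently,*
$$\rho^\star(\mu,\beta)\ge r(\mu,\beta):=\frac12\Big[K\lambda+1-\mu-\sqrt{(K\lambda-1+\mu)^2+4\beta}\,\Big]^+. \tag{3}$$

Since $r(\mu,0)=\rho_{\rm baseline}$, we obtain the following.

**Corollary 1.** *For all $K,\lambda,\mu$, we have $\rho^\star(\mu,0)=\rho_{\rm baseline}$. That is, no scheme with control length $o(F^2)$ improves on the normalized load of the baseline.*

The next theorem, proved in Appendix B, gives conditions under which the converse is tight.

**Theorem 2.** *Let $\rho<\rho_{\rm baseline}$, and assume one of the following:*

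*(a) $\mu\ge1-1/g$ and $\rho\ge\lceil K/g\rceil\lambda$ for some $g\in[K]$;*

*(b) $K(1-\mu-\rho+2\lambda)\le(\lfloor\rho/\lambda\rfloor-2)(1-\rho)$.*

*Then*
$$\beta^\star(\mu,\rho)=(K\lambda-\rho)(1-\mu-\rho),$$
*and this value is achieved by linear schemes over sufficiently large fields.*

Nonlinear delivery stays close to the converse even where (1) fails. The proof is in Appendix C.

**Theorem 3.** *If $\mu\ge\lambda$, then for every $K$ and every $\beta\ge0$,*
$$r(\mu,\beta)\le\rho^\star(\mu,\beta)\le r(\mu,\beta)+\frac1{\lfloor\mu/\lambda\rfloor},$$
*where the upper bound uses large extension fields. In particular, if $\mu>0$, $\beta$ and $K\lambda$ are fixed and $K\to\infty$, then $\rho^\star(\mu,\beta)\to r(\mu,\beta)$.*

Three ideas lie behind these theorems.

1. *What a user must learn.* The libraries consistent with a user's observations span about $m=F-M-R$ directions or more, and the user's demand must annihilate all of them. Exhibiting these directions thus reveals about $Lm$ symbols of information on the demand. We sample the directions as conditionally independent copies of the library, the device of Zhang and Yeung [9]. The data message is then paid for once per copy, but the control message only once. Summing over the users gives roughly $B+mR\ge KLm$.

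2. *What a linear decoder needs.* A user does not need the whole encoding matrix $\mathbf G$. Its restriction to a suitable subspace of dimension $R+M$, together with the user's own demand, determines the decoding coefficients. We show that each demand has so many encoding matrices that a short list of restrictions serves all demands.

3. *Why a product appears.* After the cached parts are removed, the demands form a $KL\times(F-M)$ matrix. It is the sum of a matrix of rank at most $R$ and a Schur complement with $(KL-R)(F-M-R)$ entries. The same exponent governs covering codes in the rank metric [10]. Only the Schur complement has to be announced. It is then delivered by an adaptation of the interference alignment of [5], [11].

**Remark 3 (Scope of Theorem 2).** Condition (a) holds at every corner point of the grouping scheme of [1] that improves on the baseline. Condition (b) holds whenever
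$$\mu\ge\mu_{\rm lin}(\rho)+2\lambda+3/K,$$
because then
$$K(1-\mu-\rho+2\lambda)\le(1-\rho)\frac\rho\lambda-3\le(1-\rho)\Big(\frac\rho\lambda-3\Big)\le(1-\rho)\Big(\Big\lfloor\frac\rho\lambda\Big\rfloor-2\Big).$$
By (1), Theorem 2 covers all pairs $(\mu,\rho)$ at which linear schemes can beat the baseline, except in a strip of width $2\lambda+3/K$. $\square$

**Remark 4 (Large caches).** For $\mu\ge1-1/K$, the tradeoff is determined for every $\beta$:
$$\rho^\star(\mu,\beta)=\max\big\{r(\mu,\beta),\ \min\{\lambda,1-\mu\}\big\}.$$
Achievability follows from the baseline and Theorem 2(a) with $g=K$. Given Theorem 1, the converse only needs the second term. Some value of $Z_1$ is shared by at least $q^{F-M}$ libraries. For a uniform $\mathbf D_1$, two independent uniform members of this set have the same image with probability at most $q^{-(F-M)}+q^{-L}$. Hence some $\mathbf D_1$ takes at least $\frac12q^{\min\{L,F-M\}}$ values on the set, and $R\ge\min\{L,F-M\}-1$. $\square$

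The smallest case already displays the product in (2).

**Example 1.** Let $K=2$, $M=F/2$ and $L<F/2$. Split the library into halves $\mathbf w_1,\mathbf w_2$, and let user $k$ cache the half other than $\mathbf w_k$. Suppose that, after removing its cached part and applying row operations, user $k$ needs $[\mathbf I_L,\mathbf V_k]\mathbf w_k$. The server sends
$$X=[\mathbf I_L,\mathbf V_1]\mathbf w_1+[\mathbf I_L,\mathbf V_2]\mathbf w_2,\qquad Q=\mathbf V_1-\mathbf V_2 .$$
Each user finds the other's matrix from $Q$ and cancels the interference. Here $R=L$, and $Q$ has $L(F/2-L)=(KL-R)(F-M-R)$ symbols. $\square$

## IV. Numerical Evaluations

Consider first [1, Example 1], where $K=6$, $\lambda=1/12$ and $\mu=47/72$. The scheme given there lowers the normalized load from $25/72$ to $5/24$. By Theorem 1, any scheme with this load needs $\beta\ge35/864$. Saving $5F/36$ data symbols therefore takes more than $0.04F^2$ control symbols for large $F$.

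Next let $K=100$, $\lambda=1/100$ and $\mu=1/2$. Our bounds are as follows.

| $\beta$ | 0 | 0.06 | 0.1224 | 0.24 | 0.36 | 0.5 |
|---|---|---|---|---|---|---|
| Lower bound on $\rho^\star$ | 0.50 | 0.40 | 0.32 | 0.20 | 0.10 | 0 |
| Upper bound on $\rho^\star$ | 0.50 | 0.40 | 0.32 | 0.22 | 0.12 | 0.02 |
| Scheme | baseline | Thm. 2(b) | Thm. 2(b) | Thm. 3 | Thm. 3 | Thm. 3 |

For these parameters, the scheme of [1] has load $0.5$ with all demands known ($\beta=1$). The new schemes thus use less load as well as less demand information. By (1), no linear scheme has load below $1-1/\sqrt2\approx0.293$.

## V. Conclusions

In general linear function retrieval, every gain in normalized load over the uncoded baseline requires a control message of length quadratic in the library size. The normalized length is at least the product of the savings over the two baseline strategies. Over large fields this bound is exact under the conditions of Theorem 2, and for $\mu\ge\lambda$ it is within $1/\lfloor\mu/\lambda\rfloor$ of optimal in load.

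We have not determined the exact tradeoff for finite $K$ outside the cases of Corollary 1, Theorem 2 and Remark 4. The schemes in Theorems 2 and 3 use fields that grow with $F$, and we make no claim that they are efficient. Whether the same performance is possible over a fixed field is left open.

## Appendix A: Proof of Theorem 1

Let $\mathbf w,\mathbf D_1,\dots,\mathbf D_K$ be independent and uniform. Put $m=F-M-R\ge1$ and $\mathbf D_{<k}=(\mathbf D_1,\dots,\mathbf D_{k-1})$, and define
$$a_k=I(\mathbf D_k;X\mid \mathbf w,Q,\mathbf D_{<k}),\qquad b_k=I(\mathbf D_k;Q\mid\mathbf D_{<k}).$$
By the chain rule, $\sum_k a_k\le R$ and $\sum_k b_k\le B$. We will prove that, for each $k$,
$$b_k+(m+1)a_k\ge L(m-1). \tag{4}$$
Summing (4) gives $B+(m+1)R\ge KL(m-1)$, which is (2). Dividing by $F^2$ gives the bound on $\beta^\star$, and solving the quadratic inequality for $\rho$ gives (3).

Fix $k$ and let $O=(\mathbf D_{<k},Q,X,Z_k)$. Set $\mathbf w^{0}=\mathbf w$. Draw $\mathbf w^{1},\dots,\mathbf w^{m}$ so that $\mathbf w^0,\dots,\mathbf w^m$ are independent and identically distributed given $(O,\mathbf D_k)$. We bound $I(\mathbf D_k;O,\mathbf w^0,\dots,\mathbf w^m)$ from both sides.

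*Upper bound.* The cache $Z_k$ is a function of $\mathbf w$, and $\mathbf w$ is independent of $(\mathbf D,Q)$. Expanding in the order $\mathbf D_{<k},Q,\mathbf w,X$ gives
$$I(\mathbf D_k;O,\mathbf w)=b_k+a_k.$$
Since $I(\mathbf D_k;O)\ge b_k$, it follows that $I(\mathbf D_k;\mathbf w\mid O)\le a_k$. By conditional independence,
$$\begin{aligned}
I(\mathbf D_k;\mathbf w^0,\dots,\mathbf w^m\mid O)&=H(\mathbf w^0,\dots,\mathbf w^m\mid O)-\sum_{i=0}^mH(\mathbf w^i\mid O,\mathbf D_k)\\
&\le(m+1)\,I(\mathbf D_k;\mathbf w\mid O).
\end{aligned}$$
Adding $I(\mathbf D_k;O)$ to both sides,
$$I(\mathbf D_k;O,\mathbf w^0,\dots,\mathbf w^m)\le I(\mathbf D_k;O,\mathbf w)+ma_k=b_k+(m+1)a_k. \tag{5}$$

*Lower bound.* User $k$ decodes correctly, so $\mathbf D_k\mathbf w$ is a function of $(O,\mathbf D_k)$. Hence $\mathbf D_k(\mathbf w^i-\mathbf w^0)=\mathbf 0$ for all $i$. Let $\Delta$ be the dimension of the span of these differences. Given $\mathbf w^0,\dots,\mathbf w^m$, the matrix $\mathbf D_k$ has at most $q^{L(F-\Delta)}$ possible values. Therefore
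$$I(\mathbf D_k;O,\mathbf w^0,\dots,\mathbf w^m)\ge L\,\mathbb E[\Delta]. \tag{6}$$

To bound $\mathbb E[\Delta]$, note that $S=(\mathbf D_{<k},\mathbf D_k,Q)$ is independent of $\mathbf w$, and that $(X,Z_k)$ takes at most $q^{R+M}$ values. Thus
$$\begin{aligned}
\mathbb E\Big[\max_{\mathbf v}\Pr(\mathbf w=\mathbf v\mid O,\mathbf D_k)\Big]
&=\sum_s\Pr(S=s)\sum_{x,z}\max_{\mathbf v}\Pr(\mathbf w=\mathbf v,X=x,Z_k=z\mid S=s)\\
&\le q^{R+M}q^{-F}=q^{-m}.
\end{aligned}$$
The affine span of $\mathbf w^0,\dots,\mathbf w^{i-1}$ has at most $q^{i-1}$ points. By conditional independence, $\mathbf w^i$ lies in it with probability at most $q^{i-1-m}$. Otherwise $\mathbf w^i$ raises the dimension by one. Hence
$$\mathbb E[\Delta]\ge m-\sum_{i=1}^mq^{i-1-m}\ge m-1.$$
Together with (5) and (6), this proves (4). $\blacksquare$

## Appendix B: Proof of Theorem 2

By Theorem 1, only achievability remains. Both conditions are preserved when $\rho$ increases within $\rho<\rho_{\rm baseline}$. For (b), the left side falls at rate $K$, while the right side falls at a smaller rate and jumps only upward. Since the achievable set is closed, we may therefore take $\rho$ rational.

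Fix any $F$ for which $L$, $M$ and $R=\rho F$ are integers. Put
$$n=F-M,\qquad b=(KL-R)(n-R).$$
We construct a scheme with $B=b+1$ for all sufficiently large $q$. In this appendix, $o(1)$ refers to $q\to\infty$ with all dimensions fixed, uniformly in the demands.

We use two standard facts.

- *Schwartz–Zippel lemma* [12]. A nonzero polynomial of degree at most $d$ over $\mathbb F_q$ vanishes on at most a fraction $d/q$ of its inputs.
- *Rado's theorem* [13]. Given a finite family of subsets of a vector space, one can choose linearly independent vectors, one from each subset, if and only if every $j$ of the subsets together span a space of dimension at least $j$, for all $j$.

### A. From many encoding matrices to a short control message

Partition the users into groups, which may be singletons. All users in group $i$ cache $\mathbf P_i\mathbf w$, where $\mathbf P_i\in\mathbb F_q^{M\times F}$ has rank $M$. In this appendix, $\mathbf D_i$ denotes the stacked demand of group $i$. It has $L_i$ rows, where $\sum_iL_i=KL$, and we require $L_i\le R$.

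Call $\mathbf D$ *full* if $[\mathbf D_i;\mathbf P_i]$ has rank $L_i+M$ for every $i$. Call $\mathbf G\in\mathbb F_q^{R\times F}$ *regular* for $\mathbf D$ if:

- (R1) $[\mathbf G;\mathbf P_i]$ has rank $R+M$ for every $i$;
- (R2) $\mathbf D_i=\mathbf A_i\mathbf G+\mathbf T_i\mathbf P_i$ for some matrices $\mathbf A_i,\mathbf T_i$, which are unique by (R1);
- (R3) the $KL\times R$ stack $\mathbf A$ of the matrices $\mathbf A_i$ has rank $R$.

**Lemma 1.** *Let $q$ be sufficiently large. If every full demand has at least $\frac12q^{RF-KL(n-R)}$ regular matrices, then there is a linear scheme with load $R$ and control length $b+1$.*

*Proof.* Let $\mathbf J\in\mathbb F_q^{F\times(R+M)}$ and $\mathbf C\in\mathbb F_q^{R\times(R+M)}$. For a full demand $\mathbf D$, let $\mathcal G_{\mathbf J}$ be the set of regular matrices $\mathbf G$ such that $[\mathbf G;\mathbf P_i]\mathbf J$ is invertible for every $i$. Say that $(\mathbf J,\mathbf C)$ *serves* $\mathbf D$ if $\mathbf C=\mathbf G\mathbf J$ for some $\mathbf G\in\mathcal G_{\mathbf J}$.

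For uniform $\mathbf J$, condition (R1) makes $[\mathbf G;\mathbf P_i]\mathbf J$ a uniform square matrix, which is singular with probability at most $1/(q-1)$. For large $q$, therefore,
$$\mathbb E|\mathcal G_{\mathbf J}|\ge\tfrac14q^{RF-KL(n-R)}.$$

The map $\mathbf G\mapsto\mathbf G\mathbf J$ is injective on $\mathcal G_{\mathbf J}$. To see this, suppose $\mathbf G\mathbf J=\mathbf G'\mathbf J=\mathbf C$. The equation
$$\mathbf D_i\mathbf J=[\mathbf A_i,\mathbf T_i]\,[\mathbf C;\mathbf P_i\mathbf J]$$
shows that $\mathbf G$ and $\mathbf G'$ have the same coefficients in (R2). Then $\mathbf A(\mathbf G-\mathbf G')=\mathbf 0$, and (R3) gives $\mathbf G=\mathbf G'$.

It follows that a uniform pair $(\mathbf J,\mathbf C)$ serves $\mathbf D$ with probability at least
$$\tfrac14q^{RF-KL(n-R)-R(R+M)}=\tfrac14q^{-b}.$$
A list of $q^{b+1}$ independent pairs fails to serve $\mathbf D$ with probability at most $\exp(-q/4)$. There are at most $q^{KLF}$ demands, so for large $q$ some list serves all full demands. Fix such a list in advance.

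Given an arbitrary demand, the server chooses a full demand $\hat{\mathbf D}$ with $\langle\mathbf D_i\rangle\subseteq\langle[\hat{\mathbf D}_i;\mathbf P_i]\rangle$ for every $i$. This is possible because $L_i\le n$. The control message is the index of a pair that serves $\hat{\mathbf D}$, and the data message is the corresponding $X=\mathbf G\mathbf w$.

Every row $\mathbf d$ requested by a user $k$ of group $i$ lies in $\langle[\mathbf G;\mathbf P_i]\rangle$. Hence
$$\mathbf d\,\mathbf w=\mathbf d\,\mathbf J\,[\mathbf C;\mathbf P_i\mathbf J]^{-1}[X;Z_k],$$
and the user knows everything on the right side. $\square$

It remains to verify the hypothesis of Lemma 1 under each condition.

### B. Condition (a)

*Placement Phase.* Following [1], form $g$ groups of at most $\lceil K/g\rceil$ users each, so that $L_i\le R$. Since $gn\le F$, there are disjoint sets $\mathcal I_1,\dots,\mathcal I_g\subseteq[F]$ of size $n$. Group $i$ caches all symbols outside $\mathcal I_i$.

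*Delivery Phase.* For a full demand, $\mathbf D_i(:,\mathcal I_i)$ has rank $L_i$. Conditions (R1) and (R2) say that $\mathbf G(:,\mathcal I_i)$ has rank $R$ and
$$\mathbf A_i\,\mathbf G(:,\mathcal I_i)=\mathbf D_i(:,\mathcal I_i). \tag{7}$$

There are $(1-o(1))q^{KLR}$ stacks $\mathbf A$ of rank $R$ in which each $\mathbf A_i$ has rank $L_i$. Fix one, and complete each $\mathbf A_i$ to an invertible matrix. The rank-$R$ solutions of (7) then correspond to the ways of appending $R-L_i$ rows to $\mathbf D_i(:,\mathcal I_i)$ while keeping the rows independent. There are $(1-o(1))q^{(R-L_i)n}$ of these. The other $F-gn$ columns of $\mathbf G$ are free.

Different stacks $\mathbf A$ give different matrices $\mathbf G$, by the uniqueness in (R2). We obtain $(1-o(1))q^{KLR+RF-KLn}$ regular matrices, as Lemma 1 requires.

### C. Condition (b)

Each user is now its own group. The delivery adds cached combinations to each demand, as in the key superposition of [4]. It then solves one small linear system per library symbol, in the manner of gradient coding [14].

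Put $u=\lfloor R/L\rfloor-2$ and $s=n-R+2L$. Condition (b) reads $Ks\le u(F-R)$. Since $R<\min\{KL,n\}$, we have $1\le u<K$ and $2L<s\le F-R$.

*Placement Phase.* Write $\mathbf w=[\mathbf w';\mathbf w'']$, where $\mathbf w'$ has $R$ symbols. Lay $K$ consecutive intervals $\mathcal N_1,\dots,\mathcal N_K$ of length $s$ cyclically around the $F-R$ positions of $\mathbf w''$. For each position $j$, the set $\mathcal K_j=\{k:j\in\mathcal N_k\}$ has at most $u$ elements.

Let $[\mathbf H_1;\dots;\mathbf H_K]$ be a $2KL\times R$ Vandermonde matrix with distinct nodes, divided into blocks of $2L$ rows. Any $R$ of its rows are independent. User $k$ caches $\mathbf H_k\mathbf w'$ and the symbols of $\mathbf w''$ outside $\mathcal N_k$. These are $2L+(F-R-s)=M$ independent combinations.

*Delivery Phase.* Fix a full demand, and split it as $\mathbf D_k=[\mathbf D_k',\mathbf D_k'']$ according to $\mathbf w',\mathbf w''$. For matrices $\mathbf S_k\in\mathbb F_q^{L\times2L}$, define
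$$\mathbf A_k=\mathbf D_k'+\mathbf S_k\mathbf H_k,\qquad \mathcal W_k=\langle\mathbf D_k'\rangle+\langle\mathbf H_k\rangle=\langle\mathbf A_k\rangle+\langle\mathbf H_k\rangle .$$
The space $\mathcal W_k$ does not depend on $\mathbf S=(\mathbf S_1,\dots,\mathbf S_K)$, and it has dimension at most $3L$. The matrix $\mathbf G=[\mathbf I_R,\mathbf Y]$ satisfies (R2) with coefficients $\mathbf A_k$ whenever
$$\mathbf A_k\mathbf Y(:,j)=\mathbf D_k''(:,j)\qquad\text{for all } j \text{ and all } k\in\mathcal K_j. \tag{8}$$

*Step 1: choosing $\mathbf S$.* We claim that a fraction $1-o(1)$ of all $\mathbf S$ satisfy the following.

- (i) The stack $\mathbf A$ has rank $R$, and each $\mathbf A_k$ has rank $L$.
- (ii) For every $j$ and every $k\in\mathcal K_j$, the rows of the matrices $\mathbf A_i$, $i\in\mathcal K_j\setminus\{k\}$, are jointly independent modulo $\mathcal W_k$.

Each requirement holds when a suitable maximal minor is nonzero; for (ii), first append a fixed basis of $\mathcal W_k$. This minor is a polynomial in $\mathbf S$. Its homogeneous part of highest possible degree is obtained by replacing each $\mathbf A_i$ with $\mathbf S_i\mathbf H_i$. By the Schwartz–Zippel lemma, it suffices to meet each requirement separately after this replacement.

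For (i), let each $\mathbf S_k$ select $L$ rows of $\mathbf H_k$. For (ii), every nonempty $\mathcal T\subseteq\mathcal K_j\setminus\{k\}$ satisfies
$$\dim\Big(\mathcal W_k+\sum_{i\in\mathcal T}\langle\mathbf H_i\rangle\Big)-\dim\mathcal W_k\ \ge\ \min\{R,\,2L(|\mathcal T|+1)\}-3L\ \ge\ |\mathcal T|L,$$
because $1\le|\mathcal T|\le u-1$ and $R\ge(u+2)L$. Apply Rado's theorem modulo $\mathcal W_k$ to $L$ copies of each $\langle\mathbf H_i\rangle$. It supplies the required rows $\mathbf S_i\mathbf H_i$, and the claim follows.

*Step 2: choosing $\mathbf Y$.* Fix $\mathbf S$ satisfying (i) and (ii). Since $\langle\mathbf A_k\rangle\subseteq\mathcal W_k$, the equations (8) for each column are independent. Their solutions $\mathbf Y$ form an affine space of dimension $R(F-R)-KLs$.

By row elimination, (R1) holds for user $k$ exactly when
$$\operatorname{rank}\big(\mathbf H_k\mathbf Y(:,\mathcal N_k)\big)=2L. \tag{9}$$
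We show that, for each $k$, some solution of (8) satisfies (9). Define a linear map $f:\langle\mathbf A_k\rangle\to\mathbb F_q^{\mathcal N_k}$ by
$$f(\mathbf a\mathbf A_k)=\mathbf a\,\mathbf D_k''(:,\mathcal N_k).$$
This map is injective on $\langle\mathbf A_k\rangle\cap\langle\mathbf H_k\rangle$. Indeed, suppose $\mathbf a\mathbf A_k\in\langle\mathbf H_k\rangle$ and $f(\mathbf a\mathbf A_k)=\mathbf 0$. Then $\mathbf a\mathbf D_k'\in\langle\mathbf H_k\rangle$, and $\mathbf a\mathbf D_k''$ vanishes on $\mathcal N_k$. Thus $\mathbf a\mathbf D_k\in\langle\mathbf P_k\rangle$, and fullness gives $\mathbf a=\mathbf 0$.

As $s\ge2L$, the restriction of $f$ to this intersection extends to an injective linear map on $\langle\mathbf H_k\rangle$. Combining the two maps extends $f$ to $\mathcal W_k$.

For each $j\in\mathcal N_k$, property (ii) lets us choose $\mathbf Y(:,j)$ so that $\mathbf v\mathbf Y(:,j)=f(\mathbf v)_j$ for all $\mathbf v\in\mathcal W_k$, while (8) holds for the other users in $\mathcal K_j$. Choose the remaining columns to satisfy (8). The resulting $\mathbf Y$ satisfies both (8) and (9).

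Consequently, some minor in (9) is a nonzero polynomial on the affine solution space. By the Schwartz–Zippel lemma, a fraction $1-o(1)$ of the solutions satisfy (9) for all $k$ at once.

*Step 3: counting.* For each such pair $(\mathbf S,\mathbf Y)$ and each invertible $\mathbf U\in\mathbb F_q^{R\times R}$, the matrix $\mathbf G=\mathbf U[\mathbf I_R,\mathbf Y]$ is regular, with coefficients $\mathbf A_k\mathbf U^{-1}$. It determines $\mathbf U$ and $\mathbf Y$. By the uniqueness in (R2), it also determines each $\mathbf A_k$, and hence $\mathbf S$. The number of regular matrices is therefore at least
$$(1-o(1))\,q^{R^2+2KL^2+R(F-R)-KLs}=(1-o(1))\,q^{RF-KL(n-R)}.$$
Lemma 1 completes the proof. $\blacksquare$

## Appendix C: Proof of Theorem 3

The lower bound is (3). For the upper bound, fix $F$ with $L$ and $M$ integers, and put $n=F-M$, $h=\lfloor M/L\rfloor\ge1$ and $\nu=KMF$.

*Placement Phase.* Choose an integer $d\ge2$ with $(1+1/d)^\nu\le1+1/F$. Put $e=hd^\nu$, take a prime $p>e\nu d$, and let $q=p^e$. Choose $\alpha$ with $\mathbb F_q=\mathbb F_p(\alpha)$, and define
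$$x_j=\alpha^{d^{\,j-1}}\quad(j\in[\nu]),\qquad \theta_i=\alpha^{(i-1)d^\nu}\quad(i\in[h]).$$
The products
$$\theta_i\prod_{j=1}^\nu x_j^{c_j},\qquad i\in[h],\quad 0\le c_j<d, \tag{10}$$
are exactly $1,\alpha,\dots,\alpha^{e-1}$. They therefore form a basis of $\mathbb F_q$ over $\mathbb F_p$.

Use $x_1,\dots,x_\nu$, once each, as the entries of $M\times F$ matrices $\mathbf P_1,\dots,\mathbf P_K$. User $k$ caches $Z_k=\mathbf P_k\mathbf w$. The last $M$ columns of $\mathbf P_k$ form an invertible matrix, since its determinant is a signed sum of distinct elements of the basis (10).

The next lemma uses the monomial alignment of [5], [11], with a perturbation so that it applies to every demand. We do not try to optimize its load.

**Lemma 2.** *With this placement, suppose that $\mathbf V_1,\dots,\mathbf V_K\in\mathbb F_q^{L\times F}$ are known to the server and to all users. Then a broadcast of at most $F/h+2$ symbols delivers $\mathbf V_k\mathbf w$ to user $k$ for every $k$.*

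*Proof.* Let $\boldsymbol\Theta=[\theta_1\mathbf I_L;\dots;\theta_h\mathbf I_L;\mathbf 0]\in\mathbb F_q^{M\times L}$. For $t\in\mathbb F_p$, put
$$\tilde{\mathbf P}_k=\mathbf P_k+t\,\boldsymbol\Theta\mathbf V_k,$$
and let $\tilde x_j$ be the entry that replaces $x_j$.

Substitute $\tilde x_j$ for $x_j$ in (10), and express the resulting $e$ elements in a fixed $\mathbb F_p$-basis. Their determinant is a polynomial in $t$ of degree at most $e\nu(d-1)<p-1$, and it is nonzero at $t=0$. Hence these elements form a basis for some $t\ne0$. The server and the users all take the first such $t$.

Let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_p$ be the trace, applied entrywise to vectors. The server broadcasts
$$\operatorname{Tr}\Big(\prod_{j}\tilde x_j^{c_j}\,\mathbf w\Big)\qquad\text{for all }(c_1,\dots,c_\nu)\in\{0,\dots,d\}^\nu.$$
These $F(d+1)^\nu$ elements of $\mathbb F_p$ fit into $\lceil F(1+1/d)^\nu/h\rceil\le F/h+2$ symbols of $\mathbb F_q$.

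Let $\pi=\prod_j\tilde x_j^{c_j}$ with every $c_j<d$. Each entry of $\operatorname{Tr}(\pi\tilde{\mathbf P}_k\mathbf w)$ is a sum of broadcast values. User $k$ subtracts $\operatorname{Tr}(\pi Z_k)$ and divides by $t$, which gives $\operatorname{Tr}(\pi\theta_i\mathbf V_k\mathbf w)$ for every $i\in[h]$. The elements $\pi\theta_i$ form a basis and the trace form is nondegenerate. These values therefore determine $\mathbf V_k\mathbf w$. $\square$

*Delivery Phase.* Put $R_0=\lceil r(\mu,\beta)F\rceil\le\min\{KL,n\}$, and let $\bar{\mathbf w}$ consist of the first $n$ library symbols. Because the last $M$ columns of $\mathbf P_k$ are invertible, there is a unique decomposition
$$\mathbf D_k=[\bar{\mathbf D}_k,\mathbf 0]+\mathbf T_k\mathbf P_k,\qquad \bar{\mathbf D}_k\in\mathbb F_q^{L\times n}.$$
User $k$ can compute this decomposition alone, and it needs only $\bar{\mathbf D}_k\bar{\mathbf w}$.

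Let $\bar{\mathbf D}=[\bar{\mathbf D}_1;\dots;\bar{\mathbf D}_K]$. The server selects an invertible submatrix $\bar{\mathbf D}(\mathcal I,\mathcal J)$ of order $\min\{R_0,\operatorname{rank}\bar{\mathbf D}\}$, possibly empty, and sets
$$\mathbf G=\bar{\mathbf D}(\mathcal I,\mathcal J)^{-1}\bar{\mathbf D}(\mathcal I,:),\qquad \bar{\mathbf V}=\bar{\mathbf D}-\bar{\mathbf D}(:,\mathcal J)\,\mathbf G .$$
The matrix $\bar{\mathbf V}$ vanishes on the rows $\mathcal I$ and on the columns $\mathcal J$. If $|\mathcal I|<R_0$, it vanishes entirely. The control message gives $\mathcal I$ and $\mathcal J$ and, when $|\mathcal I|=R_0$, the remaining entries of $\bar{\mathbf V}$. Thus
$$B\le(KL-R_0)(n-R_0)+KL+n\le\beta F^2+KL+n .$$

All users now know $\bar{\mathbf V}=[\bar{\mathbf V}_1;\dots;\bar{\mathbf V}_K]$. The data message consists of $\mathbf G\bar{\mathbf w}$ and the broadcast of Lemma 2 for $\mathbf V_k=[\bar{\mathbf V}_k,\mathbf 0]$. User $k$ recovers
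$$\bar{\mathbf D}_k\bar{\mathbf w}=\bar{\mathbf D}_k(:,\mathcal J)\,(\mathbf G\bar{\mathbf w})+\bar{\mathbf V}_k\bar{\mathbf w},$$
which does not require knowing $\mathbf G$. The load is at most $R_0+F/h+2$. Letting $F\to\infty$ proves the upper bound.

Finally, $r(\mu,\beta)$ depends on $K$ and $\lambda$ only through $K\lambda$, and $1/\lfloor\mu/\lambda\rfloor\to0$ as $\lambda\to0$. This gives the stated limit. $\blacksquare$
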